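# On the attainable accuracy of effect lags in the functional linear model with a fixed basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the effect lags in a functional linear model with one dense and one sparse predictor. The coefficient functions are splines of fixed degree $d$ in the lag, and they may fade to zero at the ends of their windows. For $n$ subjects, smooth predictors and Gaussian response errors, no estimator has worst-case error of smaller order than $n^{-1/(4d+2)}$, even if the predictor curves are completely observed. For quartic splines this is $n^{-1/18}$. A minimum distance estimator attains the bound with unknown covariances, provided the predictors are non-degenerate, the coefficients are Lipschitz in time and the dense grid has at least $\sqrt n$ points. We also find the exact local minimax constant for time-invariant splines, in a Gaussian model with known predictor and error laws and a completely observed dense predictor.

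## 1 Introduction

Many studies follow each subject through several processes. Some are recorded almost continuously and others only at occasional visits. The effect of one process on another is usually delayed and temporary. A drought, for instance, begins to slow the growth of a tree after some time and later ceases to matter. The two delays are the effect lags, and they are often the quantities of scientific interest.

The historical functional linear model of Malfait and Ramsay (2003) lets a response depend on the recent past of a predictor. Kim et al. (2011) treated sparse data, and Pomann et al. (2016) treated several predictors. Liu, Aivaliotis and Houwing-Duistermaat (2019) combined a dense predictor $X_1$ with a sparse predictor $X_2$ and left both ends of each window unknown:
$$Y(t)=\beta_0(t)+\sum_{k=1}^2\int_{\delta_{k1}}^{\delta_{k2}}\beta_k(s,t)X_k(t-s)\,ds+e(t).$$
They assume that $\beta_k(\cdot,t)$ lies in the span of finitely many basis functions, for which they take B-splines of degree 4. Their consistency theorems concern given lags, and the lags themselves are selected by cross-validation. Penalized estimators of a single endpoint were proposed by Hall and Hooker (2016), Xun and Cao (2019) and Guan et al. (2020).

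The closest theory concerns change points in inverse problems. Goldenshluger et al. (2006) obtained minimax rates for locating a jump in a nonparametric class. In finite-dimensional classes, Boysen et al. (2009) and Frick et al. (2014) obtained the rate $n^{-1/2}$ for step functions and for regularly parametrized piecewise polynomials. The stability bounds of Batenkov and Yomdin (2013) likewise concern regular points, and they diverge as the leading jump tends to zero. For directly observed piecewise polynomials, Chen (2021) and Yu et al. (2022) showed how a smoother junction slows localization.

Since the basis is finite, one might expect the rate $n^{-1/2}$ for the lags too. We show that for smooth, non-degenerate predictors the minimax rate is
$$n^{-1/(4r-2)},$$
where $r$ is the dimension of the basis between two neighbouring knots. Thus $r=d+1$ for splines of degree $d$, whatever the number of knots. The hardest coefficients make a small oscillation at the edge of the window, which a smooth predictor averages out. For splines we determine how prior knowledge of the edge improves the rate. In a Gaussian submodel we show that the local problem reduces to a choice between two candidate lags, and this yields the exact minimax constant.

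The exponent has the same form as the one Heinrich and Kahn (2018) found for mixtures with $r$ components. We borrow their plan of pairing moment matching with minimum distance estimation. The Legendre polynomials used below are familiar from the Padé approximation of a time delay.

Section 2 gives the model. Section 3 proves the lower and upper bounds. Section 4 compares them with the rates for coefficients and predictions. Section 5 derives the exact constant, and Section 6 gives examples.

## 2 Model

Fix $\tau\in(0,1)$ and put $I=[\tau,1]$. For independent, identically distributed subjects $i=1,\dots,n$ we observe $W_{kij}=X_{ki}(s_{kij})+\epsilon_{kij}$ for $k=1,2$, and
$$Y_{ij}=\beta_0(t_{ij})+\sum_{k=1}^2\int_{\Delta_k}\beta_k(s,t_{ij})X_{ki}(t_{ij}-s)\,ds+e_{ij},\qquad j=1,\dots,m_Y. \tag{1}$$
Here $t_{ij}\in I$ and $\Delta_k=[\delta_{k1},\delta_{k2}]\subset[0,\tau]$. We set $\beta_k=0$ outside $\Delta_k$. The curve $X=(X_1,X_2)$, the times and the individual errors are mutually independent, but $X_1$ and $X_2$ may be dependent. The $\epsilon_{kij}$ are centred with fixed finite variances, and $e_{ij}\sim N(0,\sigma^2)$ with $\sigma>0$.

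Let $U\subset C^r[0,\tau]$ be an $r$-dimensional space whose Wronskian has no zero, and write $\|P\|=\max_{j\le r}\sup|P^{(j)}|$. The main example is the space of polynomials of degree at most $d=r-1$. Fix $0<\eta<\tau/2$ and $0<a\le M$. We assume $|\beta_0|\le M$ and let $\mathcal B$ be the class of pairs $\beta=(\beta_1,\beta_2)$ with the following properties.

* **(B1)** Each $\beta_k$ has breakpoints $\delta_{k1}=x_0<\dots<x_{q+1}=\delta_{k2}$ that are at least $\eta$ apart and do not depend on $t$. Between consecutive breakpoints, $\beta_k(\cdot,t)$ agrees with some $P_t\in U$, called a piece.
* **(B2)** Every piece satisfies $\|P_t\|\le M$ and $\|P_t-P_{t'}\|\le M|t-t'|$.
* **(B3)** The first and last pieces of each $\beta_k$ satisfy $\max_t\|P_t\|\ge a$.

Condition (B3) makes the lags the true ends of the support. It does not force a jump there. The knots may be free, or equally spaced in the window as in Liu et al. (2019).

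We use three assumptions on the predictors and the design.

* **(A1)** $X$ is centred, has $C^r$ paths on $[0,1]$, and $E\|X\|_{C^r}^4<\infty$.
* **(A2)** No nonzero continuous linear functional on $C^r[0,1]^2$ vanishes at $X$ almost surely.
* **(A3)** $X_1$ is measured on a regular grid of at least $\sqrt n$ points. $X_2$ is measured $m_{X2}\ge2$ times and $Y$ is measured $m_Y\ge1$ times, both numbers being fixed. These times are independent, with fixed densities bounded away from zero on $[0,1]$ and $I$ respectively.

For example, (A2) holds for a smooth stationary pair with a positive definite spectral density matrix. This is because a nonzero compactly supported distribution has a nonzero entire Fourier transform.

The constants $c,C>0$ may depend on the class and on the laws of the predictors, times and errors. They never depend on $n$ or $\beta$.

## 3 Estimation

We begin with the lower bound, which uses the two-point method (Tsybakov 2009, Chapter 2).

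**Theorem 1.** *Assume (A1), and let $N=nm_Y$. For each of the four lags $\delta$ and every estimator $\hat\delta$,*
$$\sup_{\beta\in\mathcal B}\Pr\nolimits_\beta\big(|\hat\delta-\delta|\ge cN^{-1/(4r-2)}\big)\ge\tfrac14 .$$
*This remains true if the predictors are completely observed, all laws are known, and each $\beta_k$ is known to be a single piece that does not depend on $t$.*

**Proof.** We treat $\delta_{k1}$; the other end is symmetric. Let $J=[0,h]$ with $h\le\eta$. Since $\dim U=r$, some $P\in U$ with $\|P\|=a$ satisfies the $r-1$ equations
$$\int_J s^jP(s)\,ds=0,\qquad 0\le j\le r-2 .$$
This $P$ has at least $r-1$ zeros in $J$. Otherwise a polynomial of degree at most $r-2$ would match its signs and could not be orthogonal to it. By Rolle's theorem, $|P|\le ah^{r-1}$ on $J$.

Compare $\beta_k=P1_{[0,\tau]}$ with $\beta_k'=P1_{[h,\tau]}$, keeping everything else fixed. Subtracting from $X_k(t-\cdot)$ its Taylor polynomial of degree $r-2$ (zero if $r=1$) gives
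$$\Big|\int_JP(s)X_k(t-s)\,ds\Big|\le ah^{2r-1}\|X\|_{C^r}.$$
The Kullback–Leibler divergence between the two laws of the complete data is therefore at most $Na^2h^{4r-2}E\|X\|^2_{C^r}/(2\sigma^2)$. For $h=2cN^{-1/(4r-2)}$ and small $c$ this is at most $1/2$. By Pinsker's inequality, every test then errs with probability at least $1/4$ under one of the two laws. The two lags differ by $h$, and the claim follows. ∎

To attain the bound we fit covariances. Let $C_{kl}(u,v)=EX_k(u)X_l(v)$ and $C_{lY}(v,t)=EX_l(v)Y(t)$. Model (1) implies $C_Y=\mathcal C\beta$, where $C_Y=(C_{1Y},C_{2Y})$ and
$$(\mathcal C\beta)_l(v,t)=\sum_k\int\beta_k(s,t)C_{kl}(t-s,v)\,ds .$$

We take two readings of each predictor from each subject. For $X_2$ they are the first two measurements. For $X_1$ we draw two independent uniform times. We assign to the first the measurement at the nearest odd-numbered grid point, and to the second the measurement at the nearest even-numbered one.

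For $C_{kl}$, multiply the first reading of $X_k$ by the second reading of $X_l$. For $C_{lY}$, multiply the first reading of $X_l$ by $Y_{i1}$. For each surface, subject $i$ thus supplies a product $V_i$ at a pair of times $Z_i$. We estimate the surface at $z$ by $V_{i(z)}$, where $Z_{i(z)}$ is the pair nearest to $z$. This defines $\hat C_Y$ and $\hat{\mathcal C}$.

For $R=(R_1,R_2)$ on $[0,1]\times I$, put
$$\|R\|_*^2=\sum_l\int_0^1\!\!\int_I\Big(\int_0^v\!\!\int_\tau^tR_l(v',t')\,dt'dv'\Big)^2dt\,dv .$$
Let $\hat\beta$ minimize $\|\hat C_Y-\hat{\mathcal C}\beta\|_*$ over $\mathcal B$ to within $n^{-1/2}$, and let $\hat\delta$ denote its lags. A measurable choice is obtained by searching a countable $L^1$-dense subset.

The analysis rests on three lemmas. Write $\|P\|_J=\sup_J|P|$.

**Lemma 1.** *There is $h_0\in(0,\eta/2]$ such that, for $P\in U$ and $J=[x,x+h]\subset[0,\tau]$ with $h\le h_0$,*
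$$h^r\|P\|_J\le C\max_{j<r}\Big|\int_J(s-x)^jP(s)\,ds\Big| . \tag{2}$$
*Moreover, for every interval $J\subset[0,\tau]$,*
$$\int_JP^2\ge c|J|^{2r-1}\|P\|^2 . \tag{3}$$

**Proof.** Let $\omega=\max_{j<r}h^j|P^{(j)}(x)|$. The Wronskian condition gives $\omega\ge ch^{r-1}\|P\|$. So the Taylor polynomial $\tilde P$ of degree $r-1$ at $x$ satisfies $\|P-\tilde P\|_J\le h^r\|P\|\le Ch\omega$.

After rescaling $J$ to $[0,1]$, the quantities
$$\omega,\qquad\|\tilde P\|_J,\qquad\Big(h^{-1}\!\int_J\tilde P^2\Big)^{1/2},\qquad\max_{j<r}h^{-j-1}\Big|\int_J(s-x)^j\tilde P\Big|$$
are fixed norms on the polynomials of degree less than $r$, hence comparable. Replacing $\tilde P$ by $P$ changes each by at most $Ch\omega$. This proves (2) and (3) for small $h$. A longer interval contains one of length $h_0$, which gives (3) in general. ∎

Let $\mathcal H$ be the dual of the Sobolev space $H^r[0,\tau]$. We write $\|\cdot\|_-$ for the norms of $\mathcal H$ and $\mathcal H^2$. Two sets of breakpoints as in (B1) together cut the real line into at most $C$ cells. Their *difference space* $F$ consists of the functions that agree with an element of $U$ on each bounded cell and vanish on the two unbounded cells.

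**Lemma 2.** *For every difference space $F$, every $f\in F$, every bounded cell $J$ and every $\varphi\in C^{r-1}[0,\tau]$,*
$$\Big|\int_Jf\varphi\Big|\le C\|f\|_-\|\varphi\|_{C^{r-1}} . \tag{4}$$
*In particular, if all pieces of $f$ have norm at most $2M$, then*
$$\int f^2\le C\|f\|_- . \tag{5}$$

**Proof.** Let $f=P$ on $J$. Suppose first that $|J|\ge h_0$. Take a smooth $\chi\ge0$ of fixed shape, supported in $J$ and equal to one on an interval of length $h_0/2$. By (3),
$$c\|P\|^2\le\int f\chi P\le C\|f\|_-\|P\|.$$
Thus $\|P\|\le C\|f\|_-$, and (4) follows.

Now let $J=[x,x+h]$ with $h<h_0$. Of any three consecutive breakpoints, two belong to the same set. Both neighbours of $J$ therefore have length at least $\eta-h_0\ge h_0$, and $|f|\le C\|f\|_-$ on them.

Take a cutoff $\chi$ with bounded $C^r$ norm that equals one on $J$ and vanishes at distance $h_0$ or more from $J$. Testing $f$ against $\chi(s)(s-x)^j$ gives
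$$\Big|\int_J(s-x)^jP\Big|\le C\|f\|_-,\qquad j<r .$$
By (2), also $h^r\|P\|_J\le C\|f\|_-$. Expand $\varphi$ at $x$ to degree $r-2$. The first bound controls the Taylor terms and the second controls the remainder, which proves (4).

For (5), take $\varphi=P$ on each cell and sum. ∎

The next lemma removes the unknown covariance and the dependence on time.

**Lemma 3.** *Assume (A1) and (A2). Let $f=\beta-\beta'$ with $\beta,\beta'\in\mathcal B$, and let $w$ be Lipschitz on $I$ with $w(1)=0$. Then*
$$\Big\|\int_Iw(t)f(\cdot,t)\,dt\Big\|_-\le C\,\mathrm{Lip}(w)\,\|\mathcal Cf\|_* .$$

**Proof.** Let $\mathcal K$ be the closure in $\mathcal H^2$ of the unit vectors of all products $F_1\times F_2$ of difference spaces. By (4) these vectors are bounded in the dual of $(C^{r-1})^2$. The embedding $H^r\subset C^{r-1}$ is compact, so $\mathcal K$ is compact.

For $g\in\mathcal K$ and $t\in I$, put $X[g,t]=\sum_k\langle g_k,X_k(t-\cdot)\rangle$. By (A2), $EX[g,t]^2>0$. Hence
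$$v\mapsto E\{X[g,t]X(v)\}\quad\text{is not identically zero}, \tag{6}$$
since applying the same functional to this function gives $EX[g,t]^2$.

So there is a smooth $\psi:(0,1)\to\mathbb R^2$ of compact support with $E\{X[g,t]\int\psi^TX\}\ne0$. This expectation equals $\sum_k\langle g_k,\gamma_k(t-\cdot)\rangle$, where $\gamma_k=E\{X_k\int\psi^TX\}\in C^r$. It is therefore continuous in $(g,t)$. By compactness there are $\psi_1,\dots,\psi_p$ such that
$$G_tg=\Big(E\Big\{X[g,t]\int\psi_m^TX\Big\}\Big)_{m\le p}$$
satisfies $|G_tg|\ge c\|g\|_-$ for all $t$, on every $F_1\times F_2$.

Restrict $G_t$ to the product space determined by $\beta$ and $\beta'$. It is bounded, and by (4) it is Lipschitz in $t$. Its left inverse $(G_t^*G_t)^{-1}G_t^*$ has the same two properties, with uniform constants. For any linear functional $\lambda$ of norm one on this space we can thus write
$$\lambda(f(\cdot,t))=\sum_{m\le p}\alpha_m(t)\int_0^1\psi_m(v)^T(\mathcal Cf)(v,t)\,dv,$$
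with $\alpha_m$ uniformly bounded and Lipschitz.

Multiply by $w(t)$, integrate over $I$, and integrate by parts in $v$ and in $t$. The boundary terms vanish, and the Cauchy–Schwarz inequality bounds the result by $C\,\mathrm{Lip}(w)\|\mathcal Cf\|_*$. Finally take the supremum over $\lambda$. ∎

**Theorem 2.** *Under (A1)–(A3), each of the four lags satisfies*
$$\sup_{\beta\in\mathcal B}E_\beta|\hat\delta-\delta|\le Cn^{-1/(4r-2)} .$$
*By Theorem 1, this is the minimax rate over $\mathcal B$.*

**Proof.** Let $S$ be one of the covariance surfaces and $\hat S$ its estimate. By (A1) and (B2), $S$ is Lipschitz. Also $|E(V_i\mid Z_i)-S(Z_i)|\le Cn^{-1/2}$ and $E(V_i^2\mid Z_i)\le C$. Conditioning on the $Z_i$ gives, for any subrectangle $B$ of the domain,
$$E\Big(\int_B(\hat S-S)\Big)^2\le\frac Cn+C\int E|z-Z_{i(z)}|^2dz+C\iint\Pr\{i(z)=i(z')\}\,dz\,dz' .$$
We have $\Pr(|z-Z_{i(z)}|\ge\rho)\le e^{-cn\rho^2}$. If $i(z)=i(z')$, then one of $z,z'$ is at distance at least $|z-z'|/2$ from its nearest pair. Both integrals are therefore at most $C/n$. In particular $E\|\hat C_Y-C_Y\|_*^2\le C/n$.

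Put $\Xi_{kl}(x,v)=\int_0^x\int_0^v(\hat C_{kl}-C_{kl})$, so that $E\Xi_{kl}(x,v)^2\le C/n$. For $\beta'\in\mathcal B$, integration by parts in $s$ gives
$$\int_0^v((\hat{\mathcal C}-\mathcal C)\beta')_l(v',t)\,dv'=\sum_k\int\Xi_{kl}(t-s,v)\,d_s\beta'_k(s,t).$$
For every $t$, the measure $|d_s\beta_k'|$ is at most $2M$ times the sum of Lebesgue measure on $[0,\tau]$ and counting measure on the breakpoints. Integrating over $t$ yields
$$\sup_{\beta'\in\mathcal B}\|(\hat{\mathcal C}-\mathcal C)\beta'\|_*\le C\sum_{k,l}\|\Xi_{kl}\|_{L^2}.$$
The definition of $\hat\beta$ and the triangle inequality now give
$$E\|\mathcal C(\hat\beta-\beta)\|_*^2\le C/n . \tag{7}$$

It remains to pass to the lags. Let $\beta,\beta'\in\mathcal B$ with $\delta_{k1}<\delta'_{k1}$; the other cases are symmetric. Let $P_t$ be the first piece of $\beta_k$, and choose $t_0$ with $\|P_{t_0}\|\ge a$. By (B2), $\|P_t-P_{t_0}\|\le a/2$ on a subinterval of $I$ of fixed length. Let $w$ be the triangular probability density on that subinterval.

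The cell $J$ that starts at $\delta_{k1}$ has length at least $\min(\eta,\delta'_{k1}-\delta_{k1})$. On $J$, the function $\bar f=\int w(\beta_k-\beta_k')\,dt$ equals $\bar P=\int wP_t\,dt$, and $\|\bar P\|\ge a/2$. By (3), (5) and Lemma 3,
$$c|\delta_{k1}-\delta_{k1}'|^{2r-1}\le\int_J\bar P^2\le C\|\bar f\|_-\le C\|\mathcal C(\beta-\beta')\|_* . \tag{8}$$
Together with (7), this gives $E|\hat\delta-\delta|^{4r-2}\le C/n$. ∎

A faster rate needs more knowledge of the edge. Let $U$ be the polynomials of degree at most $d$. For $0\le j\le d$, let $\mathcal B_j$ be the subclass in which the piece adjacent to each lag $\delta$ satisfies
$$\max_t\max_{i\le j}|P_t^{(i)}(\delta)|\ge a .$$
Let $\mathcal B_j^+$ require in addition that $\beta_1,\beta_2\ge0$.

Write $L_{j,h}$ for the monic Legendre polynomial of degree $j$ on the interval between $0$ and $h$. It is orthogonal there to all polynomials of lower degree. Its roots are interior to the interval and symmetric about $h/2$.

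**Corollary 1.** *Under (A1)–(A3), the minimax rate for each lag is $n^{-1/(4j+2)}$ over $\mathcal B_j$ and $n^{-1/(2j+2)}$ over $\mathcal B_j^+$.*

**Proof.** In the proof of Theorem 1, take $P=aL_{j,h}/j!$ for $\mathcal B_j$ and $P=as^j/j!$ for $\mathcal B_j^+$. Let the other coefficient equal $a$ on $[0,\tau]$. In both cases $\|P\|=P^{(j)}=a$. The response means differ by at most $ah^{2j+1}\|X\|_{C^r}$ and $ah^{j+1}\|X\|_{C^r}$ respectively, which gives the lower bounds.

For the upper bounds, minimize over the subclass. In the proof of (8), choose $t_0$ from the new edge condition, so that $\max_{i\le j}|\bar P^{(i)}(\delta)|\ge a/2$. Rescaling $J$ gives $\int_J\bar P^2\ge c|J|^{2j+1}$, which replaces the first inequality of (8). If $\bar P\ge0$ on $J$, rescaling gives $\int_J\bar P\ge c|J|^{j+1}$, and we use (4) with $\varphi=1$. ∎

## 4 Prediction

Poor estimates of the lags are compatible with accurate predictions. To separate this point from smoothing over time, let $\mathcal B^0\subset\mathcal B$ consist of the coefficients that do not depend on $t$. In this section $\hat\beta$ is computed over $\mathcal B^0$. By Theorems 1 and 2, the lag rate on this class is still $n^{-1/(4r-2)}$.

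**Theorem 3.** *Assume (A1)–(A3). Let $X^*$ be any pair of curves, independent of the sample, with $E\|X^*\|_{H^r}^2<\infty$. Uniformly over $\mathcal B^0$,*
$$E\sup_{t\in I}\Big|\sum_k\int(\hat\beta_k-\beta_k)(s)X_k^*(t-s)\,ds\Big|^2\le\frac Cn\,E\|X^*\|_{H^r}^2,$$
$$E\|\hat\beta-\beta\|_{L^2}\le Cn^{-1/4}.$$
*The second rate is minimax for every $r$.*

**Proof.** Lemma 3 and (7) give $E\|\hat\beta-\beta\|_-^2\le C/n$. The first bound follows by duality, and the second follows from (5). By (3), the two coefficients in the proof of Theorem 1 have squared $L^2$ distance at least $ch^{2r-1}\ge cn^{-1/2}$. This gives the lower bound. ∎

The curves $X^*$ may be the predictors of a new subject, or their conditional expectations given sparse measurements. The rate $n^{-1/4}$ is the one found for step functions by Boysen et al. (2009). So among predictions, coefficients and lags, only the lags have an exponent that depends on the basis.

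## 5 Efficiency

We now find the exact constant in a parametric submodel. Let $d=r-1\ge1$. The coefficients do not depend on $t$, and they are splines with $q\ge0$ equally spaced interior knots:
$$\beta_k(s)=\Big\{P(s)+\sum_{i=1}^qb_i(s-x_i)_+^d\Big\}1_{\Delta_k}(s),\qquad x_i=\delta_{k1}+\frac{i|\Delta_k|}{q+1},\qquad\deg P\le d .$$
Each predictor has its own $P$ and $b$.

Assume (A1), (A2) and $\beta_0=0$, and let $X$ and all errors be Gaussian with known laws. The curve $X_1$ is completely observed. The response is sampled as in (A3), and $X_2$ is either sampled as in (A3) or completely observed.

Fix $k$ and write $\theta=(u,\vartheta)$, where $u=\delta_{k1}$ and $\vartheta$ holds the other three lags and all spline coefficients. We work near a point $\theta^0$ at which
$$\beta_k(s)=A(s-u^0)^d\ \text{ on }\Delta_k,\qquad A\neq0 .$$
At $\theta^0$ both windows lie inside $(0,\tau)$, and the other coefficient function is nonzero at both ends of its window.

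The map $\theta\mapsto\beta(\theta)\in\mathcal H^2$ is continuously differentiable. Let $\dot\beta$ be its derivative in $\vartheta$ at $\theta^0$, and let $T$ be the range of $\dot\beta$. In the $k$th coordinate of $\mathcal H^2$, define
$$\langle\nu_j,\varphi\rangle=\varphi^{(j)}(u^0)/j!\quad(0\le j\le d),\qquad\nu_{d+i}=(s-x_i^0)_+^{d-1}1_{\Delta_k^0}\quad(1\le i\le q).$$
The columns of $\dot\beta$ and the $\nu_j$ are linearly independent. Indeed, the three lag derivatives carry nonzero point masses at their own endpoints, and $\nu_0,\dots,\nu_d$ are independent distributions at the fourth endpoint. The remaining elements are distinct powers and truncated powers.

Given the times and the predictor data of a subject, $X$ is Gaussian in $(H^r)^2$. Call its conditional mean $\xi$. Its conditional covariance is dominated by the unconditional one. The response vector is then $N(\mu(\beta),\Sigma(\beta))$, where $\mu$ is linear with norm at most $C\|\xi\|$, and $\Sigma-\sigma^2\mathrm{Id}$ is a bounded, positive semidefinite quadratic function of $\beta$. These formulas define a likelihood for every $\beta\in\mathcal H^2$. Its Fisher information at $\beta(\theta^0)$ is the quadratic form
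$$\mathcal I(f)=E\big[\mu(f)^T\Sigma^{-1}\mu(f)+\tfrac12\mathrm{tr}\{(\Sigma^{-1}\Sigma'[f])^2\}\big].$$

Suppose $\mathcal I(f)=0$. Then $\mu(f)=0$ almost surely, so $E\{X[f,t]X(v)\}=0$ for almost all $(v,t)$. The argument for (6) forces $f=0$. Since $\mathcal K$ is compact, it follows that
$$\mathcal I(f)\ge c\|f\|_-^2\quad\text{on every }F_1\times F_2 . \tag{9}$$

Let $\kappa>0$ be the distance, in the norm $\mathcal I^{1/2}$, from $\nu_d$ to the span of $T$ and the other $\nu_j$. Put
$$\varepsilon=\varepsilon_n=n^{-1/(4d+2)},\qquad c_d=\int_0^1L_{d,1}^2=\frac{(d!)^4}{(2d)!\,(2d+1)!},$$
and let $\Phi$ be the standard normal distribution function.

Let $\Theta$ be a small fixed closed ball around $\theta^0$. For suitable $\eta$, $a$ and $M$, we have $\beta(\Theta)\subset\mathcal B^0$. Given $\theta_n\to\theta^0$ and a second sequence $\theta_n'\in\Theta$, write
$$g_n=\sqrt n\{\beta(\theta_n')-\beta(\theta_n)\},\qquad y_n=(u_n'-u_n)/\varepsilon .$$
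Call $\theta_n'$ *close* if $g_n$ is bounded, and put $T_0=T+\mathbb R\nu_0$. The next lemma says that on the scale $\varepsilon$ the true lag has at most one competitor.

**Lemma 4.** *Every subsequence has a further subsequence along which one of the following holds.*

*(i) For every close sequence, $y_n\to0$.*

*(ii) There are $y^\circ\neq0$ and $g^\circ\in\mathcal H^2$ with these properties:*

* *The $\mathcal I^{1/2}$-distance from $g^\circ$ to $T_0$ is at least $\kappa|A|c_d|y^\circ|^{2d+1}$.*
* *For every close sequence, $y_n$ is bounded and its limit points lie in $\{0,y^\circ\}$. Along any subsequence with $y_n\to y^\circ$, the distance from $g_n$ to $g^\circ+T_0$ tends to zero.*
* *Every bounded sequence in $T_0$ equals $g_n+o(1)$ for some close sequence.*

**Proof.** Let $P_n$ and $b_{ni}$ belong to $\beta_k$ at $\theta_n$, and put $Q_n(x)=\varepsilon^{-d}P_n(u_n+\varepsilon x)$. Its leading coefficient $A_n$ tends to $A$. Define the vector $z_n(y)$ by
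$$z_{nj}(y)=\varepsilon^{j-d}\int_0^yx^jQ_n(x)\,dx\quad(0\le j\le d),\qquad z_{n,d+i}(y)=\varepsilon^{-2d}\,d\Big(1-\frac i{q+1}\Big)b_{ni}\,y\quad(1\le i\le q).$$
We claim that whenever $\theta_n'\to\theta^0$,
$$g_n=\dot\beta v_n-\sum_{j=0}^{d+q}z_{nj}(y_n)\nu_j+o(|v_n|+|z_n(y_n)|),\qquad v_n=\sqrt n(\vartheta_n'-\vartheta_n). \tag{10}$$

To see this, first move $u_n$ to $u_n'$. The knots shift, which contributes the terms with $j>d$. In addition, the functional $\varphi\mapsto\int_{u_n}^{u_n'}P_n\varphi$ is subtracted. Expand $\varphi$ at $u_n$ to degree $d$. Since $\sqrt n=\varepsilon^{-2d-1}$ and $u_n\to u^0$, the Taylor terms contribute the terms with $j\le d$.

Let $J$ be the interval between $u_n$ and $u_n'$, and let $h=|J|$. The Taylor remainder on $J$ is at most $Ch^{d+1/2}\|\varphi\|_{H^r}$. Its contribution to $g_n$ has norm at most
$$C\sqrt n\,h^{d+3/2}\|P_n\|_J\le Ch^{1/2}|z_n(y_n)|,$$
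by (2) or its mirror image. Moving $\vartheta_n$ to $\vartheta_n'$ then contributes $\dot\beta v_n+o(|v_n|)$. This proves (10).

On a small ball $\Theta$, the support of $\beta(\theta)$ determines the windows, so the continuous map $\theta\mapsto\beta(\theta)$ is injective. A close sequence therefore tends to $\theta^0$. By (10) and linear independence, its $v_n$ and $z_n(y_n)$ are bounded.

Write $L_{d,1}(x)=\sum_jl_jx^j$, where $l_d=1$. Orthogonality gives
$$A_nc_dy^{2d+1}=\int_0^yQ_nL_{d,y}=\sum_{j=0}^dl_j(\varepsilon y)^{d-j}z_{nj}(y). \tag{11}$$
For a close sequence, $\varepsilon y_n\to0$. Hence $y_n$ is bounded and $z_{nd}(y_n)=Ac_dy_n^{2d+1}+o(1)$.

If (i) fails, pass to a subsequence along which some close sequence has $y_n^\circ\to y^\circ\ne0$ and $z_n(y_n^\circ)\to z^\circ$. Put $g^\circ=-\sum_jz_j^\circ\nu_j$. The first property follows from (11) and the definition of $\kappa$.

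For $j<d$ we have $\int_0^{y_n^\circ}x^jQ_n=O(\varepsilon^{d-j})\to0$. These moments and the leading coefficient determine $Q_n$ continuously, so
$$Q_n\to AL_{d,y^\circ}.$$
The same argument applies to any nonzero limit point $y$ of any close sequence. Thus $L_{d,y}=L_{d,y^\circ}$, and comparing the sums of the roots gives $y=y^\circ$.

Suppose that $y_n\to y^\circ$. Since $L_{d,y^\circ}(y^\circ)\ne0$, the polynomial $Q_n$ eventually has constant sign between $y_n$ and $y_n^\circ$. Hence, for $1\le j\le d$,
$$|z_{nj}(y_n)-z_{nj}(y_n^\circ)|\le C\varepsilon^j|z_{n0}(y_n)-z_{n0}(y_n^\circ)|\to0 .$$
For $j>d$ the difference tends to zero because $z_{nj}$ is linear. With (10), this proves the second property.

Finally, $Q_n(0)\to AL_{d,y^\circ}(0)\neq0$. For bounded $\lambda_n$, the choice $y_n=\lambda_n\varepsilon^d/Q_n(0)$ gives $z_n(y_n)=(\lambda_n,0,\dots,0)+o(1)$. Since $v_n$ can be any bounded sequence, (10) gives the third property. ∎

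**Theorem 4.** *In the model of this section, let $\Theta_n$ be balls around $\theta^0$ with radii $\rho_n\to0$ and $\rho_n/\varepsilon_n\to\infty$. Then*
$$\lim_{n\to\infty}n^{1/(4d+2)}\inf_{\hat u}\sup_{\theta\in\Theta_n}E_\theta|\hat u-u|=R^*:=\max_{y>0}\;y\,\Phi\Big(-\tfrac12\kappa|A|c_d\,y^{2d+1}\Big).$$
*The maximum likelihood estimator over a sufficiently small fixed ball $\Theta$ attains this limit.*

**Proof.** *Likelihood expansion.* On bounded subsets of $\mathcal H^2$, the first three derivatives of one subject's log-likelihood are bounded by $C(1+|Y|^2+\|\xi\|^2)$. This variable has all moments. For the Hessian the bound also holds in Hilbert–Schmidt norm, since the Hessian is a finite combination of rank-one operators and conditional covariance operators.

Under $\theta_n\to\theta^0$, and for $\|f\|_-\le1$, the log-likelihood ratio of $\beta(\theta_n)+f$ to $\beta(\theta_n)$ is therefore
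$$\Lambda_n(\sqrt nf)+\mathrm{rem},\qquad\Lambda_n(g)=S_n(g)-\tfrac12\mathcal I(g),\qquad|\mathrm{rem}|\le n\|f\|_-^2(\zeta_n+\zeta_n'\|f\|_-). \tag{12}$$
Here $S_n$ is the normalized score. It satisfies $E\|S_n\|^2\le C$, and $S_n(g)\Rightarrow N(0,\mathcal I(g))$ by Lyapunov's theorem. The variable $\zeta_n$ is the operator distance between $\mathcal I$ and minus the average Hessian, and $\zeta_n'$ is the average of the third-derivative bounds.

The information is continuous in $\beta$. By Chebyshev's inequality, for each $\omega>0$ the event $\{\zeta_n\le\omega,\ \zeta_n'\le C\}$ has probability $1-O(1/n)$. In particular, the remainder is $o_P(1)$ uniformly over bounded $\sqrt nf$.

*Lower bound.* Fix $y>0$. Choose $z$ with $z_d=Ac_dy^{2d+1}$ and $\mathcal I(\sum_jz_j\nu_j)=D^2$, where $D=\kappa|z_d|$. Obtain $\theta_n$ from $\theta^0$ by changing the $d$ lower coefficients of $P$ and the $b_i$, so that $z_{nj}(y)=z_j$ for all $j\ne d$. These equations have a unique solution. It satisfies $Q_n\to AL_{d,y}$ and $|\theta_n-\theta^0|=O(\varepsilon)$.

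Let $\theta_n'$ be $\theta_n$ with its lag moved to $u^0+\varepsilon y$. Both points eventually lie in $\Theta_n$. By (10)–(12), their log-likelihood ratio converges in law to $N(-D^2/2,D^2)$. Their densities $p_n,p_n'$ thus satisfy $\int\min(p_n,p_n')\to2\Phi(-D/2)$. For any estimator, the average of the two risks is at least $\frac12\varepsilon y\int\min(p_n,p_n')$. Maximizing over $y$ gives the lower bound $R^*$.

*Upper bound.* Take any $\theta_n\in\Theta_n$. Let $\hat\theta$ be the maximum likelihood estimator, and define $\hat g$ and $\hat y$ by taking $\theta_n'=\hat\theta$. If $\Theta$ and $\omega$ are small, (9) and (12) give $\|\hat g\|_-\le C\|S_n\|$ on the event above. Off that event, $\|\hat g\|_-^2\le Cn$. Hence $E\|\hat g\|_-^2\le C$. The first two inequalities of (8) then give $E|\hat y|^{4d+2}\le C$, so $\hat y$ is uniformly integrable.

It suffices to bound $\limsup E|\hat y|$ along the subsequences of Lemma 4. That lemma covers all close sequences, so its conclusions hold uniformly on each set $\{\|\hat g\|_-\le\text{constant}\}$. In case (i), it follows that $E|\hat y|\to0$.

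In case (ii), $\min(|\hat y|,|\hat y-y^\circ|)\to0$ in probability. The maximizer of $\Lambda_n$ over $T_0$ is bounded in probability. The third property and (12) therefore give
$$\Lambda_n(\hat g)\ge\max_{T_0}\Lambda_n-o_P(1).$$
On the event $\{|\hat y-y^\circ|<|y^\circ|/2\}$, the point $\hat g$ is within $o_P(1)$ of $g^\circ+T_0$. On that event,
$$-o_P(1)\le\max_{g^\circ+T_0}\Lambda_n-\max_{T_0}\Lambda_n=\Lambda_n(g^\perp),$$
where $g^\perp$ is the component of $g^\circ$ that is $\mathcal I$-orthogonal to $T_0$.

The right side converges in law to $N(-D^2/2,D^2)$, now with $D=\mathcal I(g^\perp)^{1/2}\ge\kappa|A|c_d|y^\circ|^{2d+1}$. The event therefore has probability at most $\Phi(-D/2)+o(1)$. We conclude that
$$\limsup E|\hat y|\le|y^\circ|\,\Phi(-D/2)\le R^* .\qquad∎$$

The sampling scheme enters $R^*$ only through the factor $\kappa^{-1/(2d+1)}$. For $d=4$, a hundredfold increase in the information $\kappa^2$ lowers the limiting risk by about 23%.

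## 6 Examples

For quartic splines under (A1)–(A3), Section 3 gives the following minimax rates.

| Prior knowledge of the coefficients | Class | Rate for a lag |
|---|---|---|
| None beyond (B1)–(B3) | $\mathcal B$ | $n^{-1/18}$ |
| Nonnegative | $\mathcal B_4^+$ | $n^{-1/10}$ |
| A jump or kink of size at least $a$ at each end | $\mathcal B_1$ | $n^{-1/6}$ |
| A jump of size at least $a$ at each end | $\mathcal B_0$ | $n^{-1/2}$ |

Liu et al. (2019) specify degree 4 and ten interior knots but count 14 basis functions, which is the dimension of the cubic space. With cubic splines the first rate is $n^{-1/14}$. In either case the lower bound applies to cross-validation, as it does to every other method.

Adding knots leaves the exponent unchanged, but enlarging a smooth global basis does not. The functions $1,\cos2\pi js,\sin2\pi js$ for $1\le j\le p$ span the solutions of a linear differential equation of order $K=2p+1$, so their Wronskian has no zero. The rate for this basis is $n^{-1/(4K-2)}$. Fifteen trigonometric functions give $n^{-1/58}$, whereas fifteen quartic B-splines give $n^{-1/18}$.

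Some assumption like (A2) is needed for the upper bound. The simulations of Liu et al. (2019) use $X_2(t)=\zeta\cos2\pi t$. The response then depends on $\beta_2(\cdot,t)$ only through its integrals against $\cos2\pi s$ and $\sin2\pi s$. On any interval $J$, some nonzero quadratic is orthogonal to both functions. Using it as $P$ in the proof of Theorem 1 produces two different windows with the same law of the data.

The rates above are worst-case rates for smooth predictors. They do not cover rough predictors such as Brownian motion, and the exact constant is proved only in the submodel of Section 5.
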